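# Disjoint Directed Cycles: Logarithmic Integrality Gap and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The directed cycle packing problems ask for as many edge-disjoint, or vertex-disjoint, cycles as possible in a directed graph on $n$ vertices. Salavatipour and Verstraete proved that both problems have integrality gap $\Omega(\frac{\log n}{\log\log n})$, and that they cannot be approximated within $O(\log^{1-\epsilon}n)$ unless NP has quasi-polynomial time algorithms. We improve both results. First, we show that the integrality gap is $\Omega(\log n)$, already between half-integral and integral packings. Second, we prove that for some constant $c>0$ neither problem has a polynomial time $(c\log n)$-approximation unless NP = ZPP. A deterministic version of the reduction shows that approximation within $c\frac{\log n}{\log\log n}$ is NP-hard. All three bounds hold for digraphs in which every vertex is incident with at most three edges.

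## 1 Introduction

This paper concerns lower bounds for packing cycles in a directed graph $G$. In the edge-disjoint cycles problem (EDC) no two of the chosen cycles may share an edge, and in the vertex-disjoint cycles problem (VDC) no two may share a vertex. We write $\nu_e(G)$ and $\nu_v(G)$ for the two optima.

The standard linear programming relaxations give each cycle a non-negative weight, with total weight at most 1 through each edge or vertex, and maximize the sum of the weights. A solution is *half-integral* if all weights are multiples of $\frac12$. The *integrality gap* is the largest ratio between the fractional and the integral optimum. An *$\alpha$-approximation* is a deterministic polynomial time algorithm that, on all sufficiently large inputs, finds a packing with at least $1/\alpha$ times the optimal number of cycles.

**Known results:** Directed EDC and VDC have $O(\sqrt n)$-approximations [13, 19]. Salavatipour and Verstraete [19] constructed instances with integrality gap $\Omega(\frac{\log n}{\log\log n})$. They also ruled out an $O(\log^{1-\epsilon}n)$-approximation, for each $\epsilon>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}(n)})$. They remarked that the factor becomes $\Omega(\frac{\log n}{\log\log n})$ if one assumes $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{n^\delta})$ for some $\delta>0$. Their gap and hardness theorems also appear in the journal version with Krivelevich, Nutov and Yuster [13], and we know of no later improvement of either.

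**Related results:** For undirected graphs, EDC has an $O(\sqrt{\log n})$-approximation [13], and Friggstad and Salavatipour [10] proved quasi-NP-hardness within $\log^{1/2-\epsilon}n$.

For directed graphs, much of the later work compares packings with feedback vertex sets. Reed, Robertson, Seymour and Thomas [18] bounded the size of a minimum feedback vertex set by a function of $\nu_v$. Masařík et al. [15] obtained a polynomial bound in terms of the half-integral packing number, and a polynomial bound in terms of $\nu_v$ was recently announced [5]. The logarithmic lower bound of Alon and Seymour (see [21]) separates feedback vertex sets from fractional packings. It concerns the covering relaxation and gives no gap for the packing relaxation.

**Our results:** We prove the following for both directed EDC and directed VDC, where $c>0$ is an absolute constant.

1. The integrality gap is $\Omega(\log n)$, and it is witnessed by half-integral solutions (Theorem 1).
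2. There is no $(c\log n)$-approximation unless NP = ZPP (Theorem 4(a)).
3. There is no $(c\frac{\log n}{\log\log n})$-approximation unless P = NP (Theorem 4(b)).

The third statement strengthens the hardness theorem of [19] in both the factor and the assumption. The second gains a further factor $\log\log n$ by using a randomized reduction. We do not improve the upper bounds.

As in [19], we start from acyclic instances of the disjoint paths problem and close them up with feedback edges. The difficulty is to bound the number of unintended cycles. In [19] this is done by a girth argument. That argument loses a factor $\log\log n$ in the gap, and it needs quasi-polynomial size in the reduction.

We count instead. Suppose an acyclic graph can link its $K$ sources to its $K$ sinks in only $2^{O(K)}$ ways. Then random feedback edges leave only $O(K/\log K)$ unintended cycles in any packing. For the integrality gap a single grid has the required property. For hardness we must build NP-hard disjoint paths instances that have it, and this is the main part of the paper (Theorem 3).

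Logarithms are to base 2, $[k]=\{1,\dots,k\}$, and $n$ is the number of vertices of the cycle packing instance. Paths and cycles are directed, and "disjoint" without qualification means vertex-disjoint. A digraph is *subcubic* if every vertex is incident with at most three edges.

## 2 Integrality Gap of Directed EDC and VDC

The usual vertex splitting, used also in [19, Theorem 3], lets us work with VDC throughout.

**Lemma 1.** *Let $G$ be a digraph with all in-degrees and out-degrees at most 2. One can construct in polynomial time a subcubic digraph $G'$ with twice as many vertices such that $\nu_e(G')=\nu_v(G')=\nu_v(G)$. Every half-integral solution of VDC in $G$ gives one of the same value for both problems in $G'$.*

*Proof.* Replace each vertex $v$ by an edge $v^-v^+$ and each edge $uv$ by $u^+v^-$. The cycles of $G$ and $G'$ correspond bijectively. A cycle of $G'$ through $v^-$ or $v^+$ uses the edge $v^-v^+$, and this happens exactly when the corresponding cycle of $G$ contains $v$. □

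**Theorem 1.** *For every $K\ge2$ there is a subcubic digraph on $n\le4K^2$ vertices in which EDC and VDC have half-integral solutions of value $K/2$, while $\nu_e=\nu_v<4K/\log K$. Hence both problems have integrality gap $\Omega(\log n)$.*

The construction uses the acyclic grid. Grids underlie the classical integrality gap for disjoint paths [11], and acyclic grids with return paths occur in [18].

Let $D(r,r')$ have vertices $(i,j)$ for $0\le i<r$ and $0\le j<r'$. Its edges are $(i,j)\to(i,j+1)$ and $(i,j)\to(i-1,j)$, whenever both ends exist. We call $i$ the row and $j$ the column. The *hook* $P(i,j)$ is the path that runs along row $i$ from $(i,0)$ to $(i,j)$ and then along column $j$ to $(0,j)$.

**Fact 1:** If $i<i'$ and $j<j'$, then $P(i,j)$ and $P(i',j')$ are disjoint. In any family of hooks with distinct rows and distinct columns, each vertex lies on at most two hooks.

**Fact 2:** If a path from $(i,0)$ to $(0,j)$ is disjoint from a path from $(i',0)$ to $(0,j')$, and $i<i'$, then $j<j'$.

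The first fact is immediate. The second follows from planarity, since the first path separates $(i',0)$ from every vertex $(0,j')$ with $j'\le j$.

**Proof of Theorem 1:** Take $D(K,K)$. For $0\le i<K$ add vertices $s_i,t_i$ and edges $s_i\to(i,0)$ and $(0,i)\to t_i$. Given a permutation $\pi$ of $\{0,\dots,K-1\}$, add the feedback edges $t_j\to s_{\pi(j)}$, and call the result $G_\pi$.

Each hook $P(\pi(j),j)$ extends to a cycle through one feedback edge. By Fact 1, giving these $K$ cycles weight $\frac12$ is feasible.

Now consider a family of disjoint cycles. Every cycle contains a feedback edge, so deleting the feedback edges leaves disjoint paths from vertices $s_i$ to vertices $t_{\sigma(i)}$. By Fact 2, the partial injection $\sigma$ is increasing. It is therefore determined by its domain and range, and there are $\binom{2K}{K}<4^K$ possibilities for it.

For each such $\sigma$ fix an extension to a permutation $\bar\sigma$. The cycles of the family give distinct cycles of the permutation $\pi\bar\sigma$. So the family has at most $\mathrm{cyc}(\pi\bar\sigma)$ members, where $\mathrm{cyc}$ counts the cycles of a permutation.

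Choose $\pi$ uniformly at random. For fixed $\sigma$, the permutation $\pi\bar\sigma$ is uniform. The identity $\sum_\pi z^{\mathrm{cyc}(\pi)}=z(z+1)\cdots(z+K-1)$ gives
$$\mathrm E\big[K^{\mathrm{cyc}(\pi\bar\sigma)}\big]=\binom{2K-1}{K}<4^K .$$
By Markov's inequality, $\Pr[\mathrm{cyc}(\pi\bar\sigma)\ge4K/\log K]<4^K2^{-4K}=4^{-K}$. A union bound over $\sigma$ yields a permutation $\pi$ with $\nu_v(G_\pi)<4K/\log K$.

Apply Lemma 1 to this graph. The result has $n=2(K^2+2K)\le4K^2$ vertices, and its gap exceeds $\frac18\log K\ge\frac1{16}(\log n-2)$. □

## 3 Hardness of Disjoint Paths with Few Routings

The upper bound on $\nu_v(G_\pi)$ used only the number of ways in which the grid can link sources to sinks. In this section we construct hard disjoint paths instances for which this number is also $2^{O(K)}$.

A *network* on a finite set $X$ is an acyclic digraph $H$ with in-degrees and out-degrees at most 2. For each $x\in X$ it has a source $s_x$ of in-degree 0 and a sink $t_x$ of out-degree 0, all distinct. A *routing* is a partial injection $\sigma$ of $X$ for which there are disjoint paths from $s_x$ to $t_{\sigma(x)}$, one for each $x$ in its domain. We use three parameters.

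- $\mathrm{rt}(H)$ is the number of routings.
- $\mathrm{fix}(H)$ is the largest number of fixed points of a routing. It is the optimum of the disjoint paths problem with pairs $(s_x,t_x)$.
- $\Delta(H)$, the *reach*, is the least positive integer such that each source reaches at most $\Delta(H)$ sinks and each sink is reached from at most $\Delta(H)$ sources.

Under disjoint union, $\mathrm{rt}$ multiplies and $\Delta$ is the maximum of the two values. Two networks on the same set are put *in series* by joining each sink $t_x$ of the first to the source $s_x$ of the second. Both $\mathrm{rt}$ and $\Delta$ are submultiplicative under this operation.

We reduce from a constraint satisfaction problem. A *$q$-CSP* over an alphabet $\Sigma$ is a list $\mathcal C$ of constraints. A constraint $C$ has variables $v_1(C),\dots,v_q(C)$ and a set $S_C\subseteq\Sigma^q$ of accepted tuples. We may assume that accepted tuples agree in positions that hold the same variable.

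**Theorem 2.** *[17, 1] There is an absolute constant $q$ with the following property. For each constant $k$ there are a constant $\kappa$ and a polynomial time algorithm that turns a 3SAT formula of size $N$ into a $q$-CSP over an alphabet of size at most $\lceil\log N\rceil^\kappa$. If the formula is satisfiable, then so is the CSP. Otherwise no assignment satisfies more than a fraction $\lceil\log N\rceil^{-k}$ of the constraints.*

This is the case $\delta=\lceil\log N\rceil^{-k}$ of the constant-query PCP theorem with error $\delta$ and alphabet size $\mathrm{poly}(1/\delta)$. That theorem holds for all $\delta\ge2^{-(\log N)^\eta}$, where $\eta>0$ is a constant; see also [8] and [9, Section 1]. We derive the following from it.

**Theorem 3.** *There are a constant $\beta$ and a deterministic polynomial time algorithm that turns a 3SAT formula of sufficiently large size $N$ into a network $H$ on a set of size $K\ge N$, with*
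$$\mathrm{rt}(H)\le2^{\beta K}\qquad\text{and}\qquad\Delta(H)\le(\log N)^\beta,$$
*such that:*

1. *(Yes-instance) If the formula is satisfiable, then $\mathrm{fix}(H)=K$.*
2. *(No-instance) Otherwise $\mathrm{fix}(H)\le\beta K/\log^2N$.*

Put $\ell=\lceil\log N\rceil$, $\varepsilon=\ell^{-2}$ and $m=2q$. Apply Theorem 2 with $k=2q+2$, so that the soundness is $\varepsilon^{q+1}$. We may take $\kappa$ to be a positive integer.

For $j\in[\kappa]$ let $p_j$ be the least power of the $j$-th prime that is at least $\ell$. Then $p_j=O(\ell)$ and $p:=p_1\cdots p_\kappa\ge\ell^\kappa$. By adding symbols that are never accepted, we take the alphabet to be $\mathbb Z_p$. For $a\in\mathbb Z_p^q$ write
$$\bar a=(a_1,a_1,a_2,a_2,\dots,a_q,a_q)\in\mathbb Z_p^m .$$

The bound on $\mathrm{rt}(H)$ allows only a constant number of bits of choice per path, so a path cannot freely choose a value in $\mathbb Z_p$. We represent a value by a rotation that many paths perform together. The network will have two parts. The *reader* adds the values of the variables of a constraint to a vector $c\in\mathbb Z_p^m$ that is part of a path's position. The *checker* lets the path return to its original position only if the constraint accepts these values.

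**Rotors.** The *rotor* of size $M$ is the following network on $\{0,\dots,M-1\}$. Take $D(M,2M)$, and for each $k$ add the edges $s_k\to(k,0)$, $(0,k)\to t_k$ and $(0,k+M)\to t_k$. When $M=pM'$, the *slot* of position $k$ is $\lfloor k/M'\rfloor$, regarded as an element of $\mathbb Z_p$.

**Lemma 2.** *In the rotor of size $M$, every rotation $k\mapsto k+b \bmod M$ is a routing, and there are at most $8^M$ routings. If $p$ divides $M$, then a family of disjoint source–sink paths realizes at most $3p$ different pairs (slot of source, slot of sink).*

*Proof.* For $0\le b<M$, the hooks $P(k,k+b)$ route the rotation by $b$. By Fact 2, a routing is determined by the set of rows at which its paths enter the grid and the set of columns at which they leave. This gives at most $2^M2^{2M}$ routings.

For a path entering at row $k$ and leaving at column $j$, consider the pair $(\lfloor k/M'\rfloor,\lfloor j/M'\rfloor)$. It determines both slots. By Fact 2 these pairs form a chain in the product order on $\{0,\dots,p-1\}\times\{0,\dots,2p-1\}$. Such a chain has fewer than $3p$ elements. □

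**The checker.** All positions are occupied in the intended solution, so the checker must be a reversible computation that works from an arbitrary initial state. This is the setting of register programs and catalytic computation [2, 3]. Identity (1) below is the one behind the subcube scheme for private information retrieval [6]; see [12] for the connection between the two subjects.

**Lemma 3.** *There is a set $Y$ with $N\le|Y|\le N^{O(1)}$ such that, for every $S\subseteq\mathbb Z_p^q$, one can construct in time $N^{O(1)}$ a network $B_S$ on $\mathbb Z_p^m\times Y$ with $\mathrm{rt}(B_S)\le2^{O(p^m|Y|)}$ and $\Delta(B_S)\le p^{O(1)}$, satisfying the following.*

*(a) For every $a\in S$, the map $(c,y)\mapsto(c-\bar a,y)$ is a routing.*

*(b) If there is a path from source $(c',y)$ to sink $(c,y)$, then $c'-c=\bar a$ for some $a\in S$.*

*Proof.* We first describe a program with input $a\in\mathbb Z_p^q$ and constantly many steps. Each step permutes a set of states. A *fixed step* does not depend on $a$. A *variable step* applies $\rho^{a_i}$, for some $i\in[q]$ and some permutation $\rho$ with $\rho^p=\mathrm{id}$.

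Let $T=[q]\times[\kappa]$. A state consists of a vector $c\in\mathbb Z_p^m$, a bit $z\in\mathbb F_2$, and a table $R_{ij}\in\mathbb F_2^{\mathbb Z_{p_j}}$ for each $(i,j)\in T$. Let $E_{ij}(a)$ be the table whose only nonzero entry is at $a_i\bmod p_j$.

We can add $E_{ij}(a)$ to $R_{ij}$ in three steps: rotate the table back by $a_i$ places, flip entry 0, and rotate it forward by $a_i$ places. The two rotations are variable steps because $p_j$ divides $p$.

For $I\subseteq T$, let $E_I(a)$ be the tuple of tables equal to $E_{ij}(a)$ for $(i,j)\in I$ and to zero elsewhere. Define, over $\mathbb F_2$,
$$F(R)=\sum_{b\in\mathbb Z_p^q\setminus S}\ \prod_{(i,j)\in T}R_{ij}[b_i\bmod p_j].$$
When we sum $F(R+E_I(a))$ over all $I$, the term of each $b$ factors over $T$. In each factor the entry of $R_{ij}$ occurs twice and cancels. Hence
$$\sum_{I\subseteq T}F(R+E_I(a))=\sum_{b\notin S}\ \prod_{(i,j)\in T}\mathbf 1[a_i\equiv b_i \bmod p_j]=\mathbf 1[a\notin S],\tag{1}$$
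where the last equality is the Chinese remainder theorem.

The program begins with $q$ variable steps, of which the $i$-th subtracts $a_i$ from $c_{2i-1}$ and from $c_{2i}$. Then, for each $I\subseteq T$ in turn, it adds $E_I(a)$ to $R$, adds $F(R)$ to $z$ (a fixed step), and adds $E_I(a)$ to $R$ again. By (1), its total effect is
$$(c,R,z)\longmapsto(c-\bar a,\ R,\ z+\mathbf 1[a\notin S]).\tag{2}$$

A path will be able to choose its own exponent in each variable step, so we add counters that detect inconsistent choices. For each variable step $u$ after the first $q$, add a counter in $\mathbb Z_p$ to the state. If step $u$ uses $a_i$, let its permutation also increase this counter by 1, and let the permutation of the $i$-th initial step also decrease it by 1. The modified permutations still satisfy $\rho^p=\mathrm{id}$.

Suppose the variable steps are performed with arbitrary exponents in $\mathbb Z_p$. The counters all return to their initial values exactly when the exponents are those of a single input $a$.

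Let $Y$ be the set of values of the tables, the bit and the counters. It does not depend on $S$. Since $\ell\le p_j=O(\ell)$, we have $N\le|Y|\le N^{O(1)}$.

We now turn each step into a network. A fixed step $\rho$ becomes the set of edges $s_x\to t_{\rho(x)}$. A variable step with permutation $\rho$ becomes a disjoint union of rotors, one for each cycle of $\rho$, with positions listed in the order of that cycle. In this network every power of $\rho$ is a routing, and any source–sink path leads from some $x$ to $\rho^b(x)$ for some $b\in\mathbb Z_p$.

Let $B_S$ consist of these networks in series. Each of them has at most $8^{p^m|Y|}$ routings and reach at most $p$, which gives the stated bounds. Part (a) follows from (2). In (b), the path describes a run of the program with some exponents, and this run restores $y$. The counters show that it is the run on some input $a$. Then (2) gives $c=c'-\bar a$ and, since $z$ is restored, $a\in S$. □

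**The reader.** The reader has $m$ layers of rotors. Layers $2i-1$ and $2i$ both read the $i$-th variable of a constraint. Paths belonging to different constraints share rotors, and we need two things from the sharing pattern. A path that slips onto the route of another path must be unable to return. Also, the two layers that read a variable must be joined by an expander, so that their rotations are forced to agree globally. We obtain both by combining the expander replacement of [16] with the moment curve, in the spirit of Wenger's graphs [22].

For $i\in[q]$ and a variable $v$, the *cloud* $\mathcal C_{i,v}$ is the set of constraints $C$ with $v_i(C)=v$. We ignore empty clouds. There are $J=\ell^{O(1)}$ and polynomial time computable permutations $\pi_{i,1},\dots,\pi_{i,J}$ of $\mathcal C$ with the following property. They map each cloud $\mathcal C_{i,v}$ onto itself, and for every function $f$ of mean zero on such a cloud,
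$$\Big\|\frac1J\sum_{j}f\circ\pi_{i,j}\Big\|_2\le\varepsilon\|f\|_2 .\tag{3}$$

To see this, recall that regular expanders of a fixed degree can be constructed on any number of vertices (see [7, Section 2]). After adding loops, their normalized adjacency matrices have norm bounded away from 1 on vectors of mean zero. Put one on each cloud and raise it to a common power $O(\log(1/\varepsilon))$. The resulting integer matrix has all row and column sums equal to $J$, so it is a sum of $J$ permutation matrices.

Let $\Lambda=2m\ell^2$. Fix a bijection
$$o:[m]\times[J]\times\mathbb Z_p^{m-1}\to\{0,\dots,mJp^{m-1}-1\}$$
and a prime $Q$ with $\Lambda mJp^{m-1}<Q\le2\Lambda mJp^{m-1}$. For $x\in\mathbb F_Q$ put $\phi(x)=(x,x^2,\dots,x^{2m})$. By Vandermonde's determinant, the values of $\phi$ at up to $2m$ distinct nonzero points are linearly independent.

Let $Z=[J]\times[\Lambda]\times\mathbb F_Q^*$. For $t\in[m]$, $d=(j,\lambda,\mu)\in Z$ and $e\in\mathbb Z_p^{m-1}$, define
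$$u_t(d,e)=\mu\,\phi\big(\lambda+\Lambda\,o(t,j,e)\big)\in\mathbb F_Q^{2m}.$$
The arguments of $\phi$ here are nonzero, and they are distinct for distinct $(t,j,\lambda,e)$.

Put $\Omega=\mathcal C\times\mathbb F_Q^{2m}$ and $W=\Omega\times Z$. For $w=(C,g,d)\in W$ write $C(w)=C$. The reader $A$ is a network on $W\times\mathbb Z_p^m$. In layer $t$, an element $(C,g,d,c)$ with $d=(j,\lambda,\mu)$ has

- *slot* $c_t$;
- *tag* $(d,c_{-t})$, where $c_{-t}$ is $c$ with coordinate $t$ deleted;
- *address* $\big(C',\,g+u_t(d,c_{-t})\big)\in\Omega$, where $C'=C$ if $t=2i-1$, and $C'=\pi_{i,j}(C)$ if $t=2i$.

For each $t$, this is a bijection between elements and triples (address, slot, tag). Changing only the slot changes only $c_t$.

Layer $t$ has one rotor for each address. Its positions are the elements with that address, ordered first by slot and then by a fixed order on tags. Thus the slots agree with those of Lemma 2. The reader consists of the $m$ layers in series. Each rotor has size $p^m|Z|=\ell^{O(1)}$, so $A$ has polynomial size and
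$$\mathrm{rt}(A)\le8^{m|W|p^m},\qquad\Delta(A)\le\ell^{O(1)}.\tag{4}$$

**Fact 3:** Fix an assignment to the variables, and let $a_C\in\mathbb Z_p^q$ be the tuple it gives to $C$. Then $(w,c)\mapsto(w,c+\overline{a_{C(w)}})$ is a routing of $A$.

Indeed, in layers $2i-1$ and $2i$, all elements of one rotor have constraints with the same $i$-th variable. Rotate that rotor by as many whole slots as the value of this variable. This preserves tags.

The next two lemmas establish the two properties of the sharing pattern.

**Lemma 4.** *If a path in $A$ goes from source $(w,c)$ to sink $(w,c')$, then for each $t$ its passage through layer $t$ changes only the coordinate $c_t$.*

*Proof.* Let $\tau_t$ and $\tau_t'$ be the tags with which the path enters and leaves layer $t$. The address stays the same within the layer, so the coordinate $g$ changes by $u_t(\tau_t)-u_t(\tau_t')$. The path ends with its original $g$, and so
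$$\sum_{t=1}^m\big(u_t(\tau_t)-u_t(\tau'_t)\big)=0 .$$
This sum involves $\phi$ at no more than $2m$ points, and different layers use different points. By linear independence, the two vectors of each layer have the same point and the same multiplier $\mu$. The point and the multiplier determine the tag, so $\tau_t=\tau'_t$. □

Write $\Omega_{i,v}=\mathcal C_{i,v}\times\mathbb F_Q^{2m}$ and $W_{i,v}=\Omega_{i,v}\times Z$.

**Lemma 5.** *Fix a cloud $\mathcal C_{i,v}$ and vectors $c,c'\in\mathbb Z_p^m$, and choose $w\in W_{i,v}$ uniformly. Let $\omega$ be the address of $(w,c)$ in layer $2i-1$, and let $\omega'$ be the address of $(w,c')$ in layer $2i$. If $U,U'\subseteq\Omega_{i,v}$ have densities $\gamma,\gamma'$, then*
$$\Pr[\omega\in U,\ \omega'\in U']\le\gamma\gamma'+\varepsilon\sqrt{\gamma\gamma'}.$$

*Proof.* The address $\omega$ is uniform in $\Omega_{i,v}$ and independent of $d=(j,\lambda,\mu)$. If $\omega=(C,g)$, then
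$$\omega'=\big(\pi_{i,j}(C),\ g+\mu(\phi(\lambda+o_j')-\phi(\lambda+o_j))\big),$$
where $o_j\ne o'_j$ are elements of $\mathbb F_Q$ that do not depend on $\omega$, $\lambda$ or $\mu$.

Let $\mathcal T$ be the operator $(\mathcal Tf)(\omega)=\mathrm E_d\,f(\omega')$. It fixes constants and preserves means. It suffices to show that it has norm at most $\varepsilon$ on functions of mean zero, because the probability in question is $\langle\mathbf 1_U,\mathcal T\mathbf 1_{U'}\rangle$ under the uniform measure.

Let $\chi$ be a nontrivial additive character of $\mathbb F_Q$. For $\xi\in\mathbb F_Q^{2m}$, consider the space of functions of the form $f(C)\chi(\xi\cdot g)$. These spaces are mutually orthogonal and span all functions on $\Omega_{i,v}$. The operator preserves each of them, and acts on it by
$$f\longmapsto\frac1J\sum_j\theta_j\,f\circ\pi_{i,j},\qquad \theta_j=\mathrm E_{\lambda,\mu}\ \chi\big(\mu\,\xi\cdot(\phi(\lambda+o'_j)-\phi(\lambda+o_j))\big).$$
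For $\xi=0$, the required bound is (3).

For $\xi\ne0$, let $k$ be the largest index with $\xi_k\neq0$. The polynomial $\xi\cdot(\phi(\lambda+o_j')-\phi(\lambda+o_j))$ in $\lambda$ has degree $k-1$, since its coefficient of $\lambda^{k-1}$ is $k\xi_k(o_j'-o_j)$ and $k\le2m<Q$. So it has at most $2m-1$ roots. When $\lambda$ is not a root, the average over $\mu\in\mathbb F_Q^*$ equals $-1/(Q-1)$. Therefore
$$|\theta_j|\le\frac{2m-1}{\Lambda}+\frac1{Q-1}\le\frac{2m}{\Lambda}=\varepsilon ,$$
and the operator has norm at most $\varepsilon$ on this space. □

Call a path in $A$ *accepting* if it goes from a source $(w,c)$ to the sink $(w,c+\bar a)$ for some $a\in S_{C(w)}$. We call $C(w)$ its constraint and $a$ its tuple. By Lemma 4, such a path keeps $w$ between layers, and it advances by exactly $a_i$ slots in each of layers $2i-1$ and $2i$.

**Lemma 6.** *If no assignment satisfies more than a fraction $\varepsilon^{q+1}$ of the constraints, then every family of disjoint accepting paths has at most $(6q+(3q)^q)\,\varepsilon\,|W|p^m$ members.*

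*Proof.* Fix such a family. For $z,b\in\mathbb Z_p$, let $U_t(z,b)$ be the set of addresses of those rotors in layer $t$ that some path of the family enters in slot $z$ and leaves in slot $z+b$. By Lemma 2, for each $t$ an address belongs to at most $3p$ of these sets.

Fix a cloud $\mathcal C_{i,v}$. Let $\gamma(z,b)$ and $\gamma'(z,b)$ be the fractions of $\Omega_{i,v}$ that lie in $U_{2i-1}(z,b)$ and in $U_{2i}(z,b)$, respectively. Let $\gamma(b)$ and $\gamma'(b)$ be their averages over $z$. Then
$$\sum_b\gamma(b)\le3,\qquad\sum_b\gamma'(b)\le3 .$$
So the list $L_{i,v}=\{b:\gamma(b)\ge\varepsilon\}$ has at most $3/\varepsilon$ elements. Call a path of the family, with constraint $C$ and tuple $a$, *$i$-rare* if $a_i\notin L_{i,v_i(C)}$.

Consider an $i$-rare path with constraint in $\mathcal C_{i,v}$, and put $b=a_i$. It enters layer $2i-1$ at some element $(w,c)\in W_{i,v}\times\mathbb Z_p^m$, and different paths enter at different elements. It enters layer $2i$ at $(w,c')$, where $c'$ is obtained from $c$ by adding $b$ to coordinate $2i-1$. The two addresses lie in $U_{2i-1}(c_{2i-1},b)$ and $U_{2i}(c_{2i},b)$.

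Apply Lemma 5 for each fixed $c$ and $b\notin L_{i,v}$. The number of these paths, divided by $|W_{i,v}|p^m$, is at most
$$\begin{aligned}&\sum_{b\notin L_{i,v}}\mathrm E_c\Big[\gamma(c_{2i-1},b)\gamma'(c_{2i},b)+\varepsilon\sqrt{\gamma(c_{2i-1},b)\gamma'(c_{2i},b)}\Big]\\&\qquad\le\sum_{b\notin L_{i,v}}\Big(\gamma(b)\gamma'(b)+\varepsilon\,\frac{\gamma(b)+\gamma'(b)}2\Big)\le6\varepsilon .\end{aligned}$$
Here $c$ is uniform, so its two coordinates are independent. Summing over $v$ and $i$, at most $6q\varepsilon|W|p^m$ paths are $i$-rare for some $i$.

Call a constraint $C$ *listed* if it accepts a tuple $a$ with $a_i\in L_{i,v_i(C)}$ for all $i$. Every remaining path has a listed constraint. Give each variable $v$ an independent uniform value from $\bigcup_iL_{i,v}$, or an arbitrary value if this set is empty. A listed constraint is then satisfied with probability at least $(\varepsilon/(3q))^q$. Hence the fraction of listed constraints is at most $\varepsilon^{q+1}(3q/\varepsilon)^q=(3q)^q\varepsilon$.

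All constraints have the same number of sources, so there are at most $(3q)^q\varepsilon|W|p^m$ remaining paths. □

**Proof of Theorem 3:** Let $X=W\times\mathbb Z_p^m\times Y$ and $K=|X|$, so that $N\le K\le N^{O(1)}$. The network $H$ on $X$ has two parts in series. The first is a disjoint union of copies of $A$, one for each $y\in Y$. The second is a disjoint union of checkers, with a copy of $B_{S_{C(w)}}$ for each $w\in W$. The construction takes polynomial time. By (4) and Lemma 3, $\mathrm{rt}(H)\le2^{O(K)}$ and $\Delta(H)\le\ell^{O(1)}$.

Suppose the formula is satisfiable, and take a satisfying assignment of the CSP. By Fact 3 and Lemma 3(a), we can simultaneously route
$$(w,c,y)\longmapsto(w,c+\overline{a_{C(w)}},y)\longmapsto(w,c,y)$$
for all elements of $X$. Thus $\mathrm{fix}(H)=K$.

Suppose the formula is not satisfiable. Consider a path from $s_x$ to $t_x$, where $x=(w,c,y)$. The first part cannot change $y$ and the second cannot change $w$, so the path passes between them at an element $(w,c',y)$. By Lemma 3(b), its first portion is an accepting path in the copy of $A$ indexed by $y$. Applying Lemma 6 to each copy gives $\mathrm{fix}(H)=O(\varepsilon K)=O(K/\log^2N)$. □

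## 4 Hardness of Directed EDC and VDC

**Theorem 4.** *There is a constant $c>0$ such that the following hold for directed EDC and for directed VDC, even on subcubic digraphs.*

*(a) There is no $(c\log n)$-approximation unless NP = ZPP.*

*(b) There is no $(c\frac{\log n}{\log\log n})$-approximation unless P = NP.*

We close up the network of Theorem 3 in two ways. The first is random and uses the bound on the number of routings. The second is explicit and uses the bound on the reach.

Let $H$ be a network on a set of size $K\ge2$. Take two copies of it, on disjoint sets $X_1$ and $X_2$. Given a bijection $h:X_1\to X_2$, add the feedback edges $t_a\to s_{h(a)}$ and $t_{h(a)}\to s_a$ for every $a\in X_1$, and call the result $G_h$. We analyze a random $h$ by exposing it one pair at a time, as is done when counting the faces of a random embedding (see, e.g., [4]).

**Lemma 7.** *If $\mathrm{fix}(H)=K$, then $\nu_v(G_h)\ge K$ for every $h$. If $\mathrm{rt}(H)\le2^{\beta K}$ and $h$ is uniformly random, then with probability at least $1-2^{-K}$,*
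$$\nu_v(G_h)\le2\,\mathrm{fix}(H)+\frac{(4\beta+12)K}{\log K}.$$

*Proof.* Routing the identity in both copies gives $K$ disjoint cycles. This proves the first statement.

In any family of disjoint cycles, at most $2\,\mathrm{fix}(H)$ members contain a path from some $s_x$ to $t_x$ inside one copy. Discard them. The other members induce routings $\sigma_1,\sigma_2$ of the two copies that have no fixed points.

Fix such a pair of routings before choosing $h$. Form an auxiliary digraph on all the sources and sinks, with the edges $s_x\to t_{\sigma_i(x)}$ and the feedback edges. Its in-degrees and out-degrees are at most 1. Any family that induces $\sigma_1,\sigma_2$ has at most as many members as this digraph has cycles.

Start without feedback edges. In each step take the first unmatched $a\in X_1$, choose $b=h(a)$ uniformly among the unmatched elements of $X_2$, and add $t_a\to s_b$ and $t_b\to s_a$.

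At any time, for unmatched $x,x'\in X_1\cup X_2$, write $\tau(x)=x'$ if some component is a path from $s_x$ to $t_{x'}$. This defines a partial injection $\tau$. Call a component *special* if it is a cycle, or a path from $s_x$ to $t_x$ with $x$ unmatched. Initially there are no special components. Call a step *lucky* if, with $\tau$ as it was just before the step,
$$b\in\{\tau(a),\ \tau^2(a),\ \tau^{-1}(a),\ \tau^{-2}(a)\},$$
where undefined values are omitted.

Every new special component contains a new edge, so a step creates at most two of them. We claim that an unlucky step does not increase their number. There are two cases.

- A new special component contains exactly one new edge, say $t_a\to s_b$. If it is a cycle, then $\tau(b)=a$. If it is a path from $s_x$ to $t_x$, then $\tau(b)=x$ and $\tau(x)=a$. In both cases the step is lucky. The other new edge is treated symmetrically.
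- A new special component contains both new edges. Then it is the only new special component. Between the two edges it contains an old component from $s_a$ to $t_a$ or from $s_b$ to $t_b$. That component was special and has been absorbed, so the number does not increase.

This proves the claim. Hence the final number of cycles is at most $2L$, where $L$ is the number of lucky steps.

When $u$ elements of $X_2$ remain, the step is lucky with conditional probability at most $4/u$. Therefore
$$\mathrm E[K^L]\le\prod_{u=1}^K\Big(1+\frac{4K}u\Big)=\binom{5K}K\le2^{5K}.$$
By Markov's inequality, $L\ge(2\beta+6)K/\log K$ with probability at most $2^{-(2\beta+1)K}$. A union bound over the at most $2^{2\beta K}$ pairs $(\sigma_1,\sigma_2)$ completes the proof. □

The explicit construction is a girth argument as in [19], carried out by the method of Margulis [14]. The girth it achieves depends on the reach of $H$ rather than on its size, and this is what keeps the reduction polynomial.

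**Lemma 8.** *Given a network $H$ on a set of size $K\ge2$ with reach $\Delta$, one can construct in deterministic polynomial time a positive integer $r$ and a digraph $G$, with in-degrees and out-degrees at most 2, such that*
$$\nu_v(G)\le r\Big(2\,\mathrm{fix}(H)+\frac{4K\log(11\Delta)}{\log K}\Big),$$
*and such that $\nu_v(G)\ge rK$ if $\mathrm{fix}(H)=K$.*

*Proof.* Call distinct elements $x,x'$ adjacent if the source of one reaches the sink of the other. This graph has maximum degree at most $2\Delta$, so it has a greedy proper coloring $x\mapsto k(x)\in[3\Delta]$.

The matrices $U=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $V=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group [20]. Hence so do the conjugates
$$\Gamma_k=U^kVU^{-k}=\begin{pmatrix}1+4k&-8k^2\\2&1-4k\end{pmatrix},\qquad k\in[3\Delta].$$
The absolute row sums of $\Gamma_k^{\pm1}$ are at most $13k^2\le(11\Delta)^2$.

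Choose a prime $P$ with $K<P\le2K$, and let $\mathcal G=\mathrm{SL}_2(\mathbb F_P)$ and $r=|\mathcal G|\le8K^3$. A nonempty reduced word in the $\Gamma_k$ is an integer matrix other than the identity. If it becomes the identity in $\mathcal G$, then one of its entries has absolute value at least $P-1\ge K$. Its length is therefore at least
$$\frac{\log K}{2\log(11\Delta)}.\tag{5}$$

Take copies $H_{1,g}$ and $H_{2,g}$ of $H$ for all $g\in\mathcal G$. For every $g$ and $x$, put $g'=g\Gamma_{k(x)}$ and add two feedback edges. One goes from $t_x$ in $H_{1,g}$ to $s_x$ in $H_{2,g'}$, and the other from $t_x$ in $H_{2,g'}$ to $s_x$ in $H_{1,g}$. Label both edges by $x$. This defines $G$. If $\mathrm{fix}(H)=K$, routing the identity in every copy gives $rK$ disjoint cycles.

In any family of disjoint cycles, at most $2r\,\mathrm{fix}(H)$ members contain a path from some $s_x$ to $t_x$ inside one copy. Take any other member. Let $x_1,\dots,x_j$ be the labels of its feedback edges in order, starting with an edge that leaves some $H_{1,g}$. Since the cycle returns to this copy, $j$ is even and
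$$\Gamma_{k(x_1)}\Gamma_{k(x_2)}^{-1}\cdots\Gamma_{k(x_{j-1})}\Gamma_{k(x_j)}^{-1}$$
is the identity of $\mathcal G$. Consecutive labels are adjacent and so have different colors. The word is thus reduced, and $j$ is at least the quantity (5). There are $2rK$ feedback edges in all, which gives the stated bound. □

**Proof of Theorem 4:** Given a formula of size $N$, construct the network $H$ of Theorem 3. In both parts we finish by applying Lemma 1. This gives a subcubic digraph with $\nu_e=\nu_v$ and $N\le K\le n\le N^{O(1)}$. In particular, $\log N$, $\log K$ and $\log n$ are within constant factors of each other.

For (a), use $G_h$ with a random bijection $h$. If the formula is satisfiable, the optimum is at least $K$ for every $h$. Otherwise, by Lemma 7, with probability at least $1-2^{-K}$ it is at most
$$\frac{2\beta K}{\log^2N}+\frac{(4\beta+12)K}{\log K}\le\frac{c_1K}{\log n},$$
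where $c_1$ is a constant.

Suppose there is a $(c\log n)$-approximation with $c<1/c_1$. Run it, and accept the formula if it returns more than $c_1K/\log n$ cycles. A satisfiable formula is always accepted, and an unsatisfiable one is rejected with high probability. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$. It follows that $\mathrm{NP}=\mathrm{coNP}\subseteq\mathrm{RP}$, and hence NP = ZPP.

For (b), use Lemma 8. If the formula is satisfiable, the optimum is at least $rK$. Otherwise, since $\Delta(H)\le(\log N)^\beta$, it is at most $c_2\,rK\frac{\log\log n}{\log n}$ for a constant $c_2$. So a $(c\frac{\log n}{\log\log n})$-approximation with $c<1/c_2$ decides 3SAT in deterministic polynomial time. □

The proof of (a) also rules out bounded-error randomized polynomial time algorithms with ratio $c\log n$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
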